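# Lower bounds for robust variable selection in Gaussian longitudinal models

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62F35, 62J05, 62C20

**Keywords:** Coupling; Longitudinal data; Minimax lower bound; Robust method; Variable selection

## Abstract

We ask how much the within-subject correlation can help variable selection when an adversary replaces individual responses. The errors are normal, and their inverse covariance matrix is diagonally dominant with nonpositive off-diagonal entries. We show that if no pair of visits separates two mean profiles, then neither do all $m$ visits together, once the contamination rate per visit is multiplied by $O(\log m)$. This order is best possible in the class. Under a further condition, which holds for nonnegative exchangeable and AR(1) correlation, we obtain minimax lower bounds for estimation and selection in every fixed design of full rank. For known covariance, an estimator based on pairwise differences attains them up to a factor in the number of outliers. The factor is linear in the number of covariates and otherwise logarithmic. Finally, a crossover design shows that the penalized robust estimating equation of Fan, Qin and Zhu can miss the optimal detection threshold by an unbounded factor.

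## 1. Introduction

Repeated measurements on a subject are correlated, and generalized estimating equations [14] use this correlation to reduce variance. Their robust versions, such as [9], apply a bounded score to each Pearson residual and then combine the scores through a working correlation matrix. Fan, Qin and Zhu [5] added a penalty to such an equation and established its oracle property for uncontaminated data. Their simulations indicate that the method resists outliers and that it benefits from modelling the correlation. Lv et al. [17] and Fu et al. [7] kept this form of equation and changed the score.

However, these papers do not say how much protection against outliers the correlation can provide. The answer depends on how many responses must be changed to turn one correlated normal vector into another. Liu et al. [15] introduced this coupling distance into robust mean estimation and obtained lower bounds for the Mahalanobis error of the whole mean. Diakonikolas et al. [2] determined the optimal error in regression with independent normal covariates and corrupted coordinates. Their coupling for a general covariance matrix shifts one coordinate at a time, which can be very wasteful under strong correlation. The transportation inequalities of Marton [18] and Wu [21] bound the same kind of distance under weak dependence conditions, and Künsch [12] treated infinitesimal contamination of autoregressions. To our knowledge, no nearly matching bounds are available for a regression coefficient with an arbitrary design and strongly correlated errors.

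In this paper, we consider normal errors whose inverse covariance matrix is diagonally dominant with nonpositive off-diagonal entries. We prove that the smallest contamination rate per visit that hides a shift of the mean is determined by *pairs of visits*, up to a factor of order $\log m$. The factor does not depend on the strength of the correlation, and its order cannot be reduced within the class.

Under one more condition, satisfied by the exchangeable and AR(1) models used in [5], we deduce a finite-sample minimax lower bound for any fixed design of full rank. With known covariance, Huber's score applied to weighted pairwise differences attains the bound, up to a factor in the number of outliers that is specified after Theorem 2. Pairwise differences are already used in robust panel data analysis [1]. The new point is that, in this sense, no other method does much better. In a crossover design with periods of length $\ell$, AR(1) parameter $\rho$ and a small fraction $\eta$ of outliers, the optimal large-sample detection threshold has order $\eta\sqrt{1-\rho^\ell}$. The equation of [5] can be made to delete a coefficient of size $2\eta$, whatever its working correlation.

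Section 2 contains the main results, and Section 3 defines the estimator. Section 4 gives the comparison with [5], and Section 5 concludes. All proofs are in the Appendix.

## 2. Main results

### 2.1. Model and conditions

There are $n$ independent subjects, with $m_i\le m$ visits each and $N=\sum_i m_i$ observations in total. The clean responses follow

$$Y_i=X_i\beta+\epsilon_i,\qquad \epsilon_i\sim N(0,\Sigma_i),\qquad i=1,\dots,n. \tag{2.1}$$

Each $\Sigma_i$ is positive definite, and the stacked $N\times p$ design $X$ is fixed and has rank $p$. We observe a vector $Z$ that differs from the stacked response $Y$ in at most $q$ entries. Their positions and values may depend on $\beta$, on $Y$ and on extra randomization.

First consider one subject, with visits $[m]=\{1,\dots,m\}$, covariance $\Sigma$ and $\Omega=\Sigma^{-1}$. We add a dummy visit $0$, at which every vector equals zero, including $\epsilon$. For a *pair* $e=(j,k)$ with $0\le j<k\le m$ and for $v\in\mathbb R^m$, put

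$$d(j,k)=\operatorname{sd}(\epsilon_j-\epsilon_k),\qquad D_ev=\frac{v_k-v_j}{d(j,k)},\qquad \operatorname{Lip}(v)=\max_e|D_ev|.$$

Thus $d$ is a metric, and the pairs $(0,k)$ give the Pearson residuals. We use two conditions.

- **(C.1)** $\Omega_{jk}\le0$ for $j\ne k$, and $\sum_k\Omega_{jk}\ge0$ for every $j$.
- **(C.2)** There is $\kappa\ge1$ such that $\min_{k\in U\cup\{0\}}d(j,k)\le\kappa\operatorname{sd}(\epsilon_j\mid\epsilon_U)$ for all $U\subset[m]$ and $j\in[m]\setminus U$.

**Remark 1.** Condition (C.1) says that the regression of each error on the others has nonnegative coefficients with sum at most one. Condition (C.2) is a form of strong local nondeterminism [19]. We check in the Appendix that both hold, with $\kappa=\sqrt2$, for every positive definite matrix

$$\Sigma_{jk}=\nu^2+\sigma^2\rho^{|t_j-t_k|}+\tau^2 1(j=k),\qquad 0\le\rho<1, \tag{2.2}$$

with arbitrary distinct visit times $t_j$. This is Diggle's model [3] with exponential serial correlation. It includes independence and nonnegative exchangeable and AR(1) correlation.

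### 2.2. The cost of hiding a shift

We say that $v$ *can be hidden at rates* $r=(r_1,\dots,r_m)$ if there is a coupling of $Y\sim N(0,\Sigma)$ and $Y'\sim N(v,\Sigma)$ such that $P(Y_l\ne Y_l')\le r_l$ for every $l$. A nonnegative vector $g$, with $g_0=0$, is a *cover* of $v$ if

$$g_j+g_k\ge\min\{1,|D_ev|\}\qquad\text{for every pair }e=(j,k).$$

Comparing the laws of $D_eY$ and $D_eY'$ shows that hiding rates must satisfy

$$r_j+r_k\ge2\Phi(|D_ev|/2)-1\ge\tfrac13\min\{1,|D_ev|\}. \tag{2.3}$$

Hence $3r$ is a cover, and $\max_l r_l\ge\frac16\min\{1,\operatorname{Lip}(v)\}$.

Our first theorem reverses these inequalities. It uses the following lemma, which combines two known ideas: the Ising structure of the signs of a Gaussian free field (see [16]) and Holley's coupling [10].

**Lemma.** *Assume (C.1). Suppose that $w$ vanishes outside $S\subset[m]$ and that $(\Omega w)_j\ge0$ for $j\in S$. Then $w$ and $-w$ can be hidden at rates*

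$$r_l=\frac{w_l}{\sqrt{2\pi}\,\operatorname{sd}(\epsilon_l\mid\epsilon_{S^c})}\quad(l\in S),\qquad r_l=0\quad(l\notin S).$$

**Theorem 1.** *Let $L_m=2(2+\log m)/\sqrt\pi$.*

*(a) Under (C.1), every $v$ can be hidden at the constant rate $r_l=L_m\operatorname{Lip}(v)$.*

*(b) Under (C.1) and (C.2), if $g$ is a cover of $v$, then $v$ can be hidden at rates $r_l=25\kappa L_m g_l$.*

*(c) Let $m=2^T$ with $T\ge1$, and let $0<\gamma\le1/T$. There are a matrix $\Sigma$ satisfying (C.1) and (C.2) with $\kappa=\sqrt2$, and a vector $v$ with $\operatorname{Lip}(v)\le\gamma$, such that all hiding rates for $v$ satisfy $m^{-1}\sum_l r_l\ge\gamma T/600$.*

In (c), the vector $g_1=\dots=g_m=\gamma$ is a cover. So the logarithm is necessary in both (a) and (b).

**Remark 2.** Neither condition can be omitted. Let the variables $\xi$ below be independent and standard normal.

For (C.1), take $m=3$, $\epsilon_j=\xi+j\xi'+\tau\xi_j$ and $v=(0,\gamma,0)^T$. Then $\operatorname{Lip}(v)\le\gamma$. The second difference has standard deviation $\sqrt6\tau$, which forces $r_1+r_2+r_3\ge1-o(1)$ as $\tau\to0$.

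For (C.2), take $\epsilon_1=\xi_1$ and $\epsilon_j=\xi_1+\xi_j$ for $j>1$, so that (C.1) holds and $\Omega_{11}=m$. The vector $v=(\gamma,0,\dots,0)^T$ is its own cover. Hiding it with $r_2=\dots=r_m=0$ requires $r_1\ge2\Phi(\gamma\sqrt m/2)-1$.

Part (a) already determines the minimax bias of a balanced study up to a logarithm, for every seminorm loss.

**Corollary.** *Suppose that all subjects have the same design $X_1$ and the same covariance, which satisfies (C.1). Suppose that at most $\eta n$ responses are replaced at each visit, where $0<\eta\le1/8$. For a seminorm on $\mathbb R^p$, let $\Gamma=\max\{\|\delta\|:\operatorname{Lip}(X_1\delta)\le1\}$. As $n\to\infty$, the estimator*

$$\hat\beta\in\arg\min_b\max_e\big|\operatorname{median}_i(D_eZ_i)-D_eX_1b\big|$$

*satisfies $\|\hat\beta-\beta\|\le11\eta\Gamma$ with probability tending to one, uniformly over $\beta$ and the contamination. In the worst case, every estimator has error at least $\eta\Gamma/(2L_m)$ with probability at least $1/2-o(1)$.*

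### 2.3. Minimax estimation and selection

We return to (2.1) with at most $q$ outliers in total. For $w=(w_1^T,\dots,w_n^T)^T$, define

$$H(w)=\sum_{i=1}^n\min\Big\{\sum_j g_j:\ g\text{ is a cover of }w_i\Big\}.$$

This is the value of a linear program, whose dual is a weighted fractional matching of the visits. Fix one coefficient, say $\beta_1$, and put

$$\omega(q,z)=\sup\Big\{\delta_1:\ X\delta=u+w,\ \ \sum_i u_i^T\Sigma_i^{-1}u_i\le z^2,\ \ H(w)\le q\Big\}.$$

Here $u$ is the part of the signal masked by noise, and $w$ is the part masked by outliers. In particular, $\omega(0,z)$ is $z$ times the standard error of generalized least squares.

Following Huber [11], we assess an estimator by

$$\operatorname{Err}(\hat\beta_1,b)=\sup\max\big\{P(\hat\beta_1-\beta_1>b),\ P(\hat\beta_1-\beta_1<-b)\big\},$$

where the supremum is over $\beta$ and all contaminations.

**Theorem 2.** *Let every $\Sigma_i$ satisfy (C.1) and (C.2) with the same $\kappa$. For an integer $1\le q\le N$, $z>0$ and $0<\alpha<1$, put*

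$$\lambda=1+\sqrt{2\log\frac{Nm}{\alpha q}},\qquad \omega_-=\omega\Big(\frac{\alpha q}{25\kappa L_m},z\Big),\qquad \omega_+=\omega(11p\lambda q,z).$$

*(a) If $0\le b<\omega_-$, every estimator has $\operatorname{Err}(\hat\beta_1,b)\ge\Phi(-z)-\alpha$.*

*(b) If $\omega_+<\infty$, the estimator (3.2), which uses $q$ and the $\Sigma_i$, has $\operatorname{Err}(\hat\beta_1,\omega_+)\le\Phi(-z)+\alpha$.*

*(c) If $0\le b<\omega_-$, every selection rule has worst-case error probability at least $\Phi(-z)-\alpha$ in deciding between $\beta_1=0$ and $|\beta_1|>2b$. If $\omega_+<\infty$, selecting the variable when (3.2) exceeds $\omega_+$ in absolute value decides between $\beta_1=0$ and $|\beta_1|>2\omega_+$ with error probability at most $2\Phi(-z)+\alpha$.*

The same $z$ appears in (a) and (b), so nothing is lost in the noise term. The two numbers of outliers differ by the factor $275\kappa p\lambda L_m/\alpha$. For (2.2), fixed $\alpha$ and $q=\eta N$, this is of order $p\log(2m)\sqrt{\log(2m/\eta)}$. It does not depend on $n$, the covariate values, the visit times or the correlation parameters.

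The lower bounds remain valid if the covariance is unknown or the covariates may also be contaminated.

## 3. Implementation

In this section, a pair is a pair within any one subject. We call $x\in\mathbb R^N$ *$s$-regular off* a set $S$ of observations if $|D_ex|\le s$ for every pair that avoids $S$. Let $\psi_c(x)=\min\{c,\max(-c,x)\}$ be Huber's score, and put

$$c=(2p+1)\lambda,\qquad B=(2c+1)q.$$

*Step 1: pilot estimate.* Choose $\tilde\beta$ such that $Z-X\tilde\beta$ is $\lambda$-regular off some set of at most $2q$ observations. For definiteness, use the first feasible set in a fixed list and the solution of least norm. If no set is feasible, put $\tilde\beta=0$.

*Step 2: leverage points.* Let $\Delta$ be the set of $\delta$ such that $X\delta$ is $2\lambda$-regular off some set of at most $4q$ observations. Choose one set $S$, with $|S|\le4pq$, such that $X\delta$ is $2p\lambda$-regular off $S$ for all $\delta\in\Delta$. The Appendix shows that $S$ exists. Let $\mathcal P$ be the set of pairs that avoid $S$.

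*Step 3: weights.* For real weights $a=(a_e)_{e\in\mathcal P}$, write $A(x)=\sum_e a_eD_ex$. Let $\deg(a)$ be the maximum, over the $N$ observations, of the sum of $|a_e|$ over the pairs containing that observation. Solve the convex program

$$\text{minimize }\ z\operatorname{sd}\{A(\epsilon)\}+B\deg(a)\quad\text{subject to }A(X\delta)=\delta_1\text{ for all }\delta. \tag{3.1}$$

*Step 4: update.* Put

$$\hat\beta_1=\tilde\beta_1+\sum_{e\in\mathcal P}a_e\,\psi_c\{D_e(Z-X\tilde\beta)\}. \tag{3.2}$$

Steps 2 and 3 do not use the responses. The trade-off in (3.1) follows the duality between moduli of continuity and linear estimators in Donoho [4]. Steps 1 and 2 are combinatorial, and we make no claim about their running time.

## 4. Comparison with the penalized robust estimating equation

Consider a crossover study in which two treatments alternate in periods of $\ell$ visits. Let $p=1$, let $m_i=m$ be a multiple of $2\ell$, and take

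$$x_{ij}=x_j=(-1)^{\lceil j/\ell\rceil},\qquad \Sigma_{jk}=\rho^{|j-k|},\quad 0\le\rho<1.$$

The penalized estimating function of [5] has the form

$$U_n(b)=\sum_{i=1}^n\sum_{j=1}^m h_j\,\psi_c\Big(\frac{Z_{ij}-x_jb}{s}\Big)-n\varphi_n(|b|)\operatorname{sgn}(b). \tag{4.1}$$

Here $c>0$ is any fixed constant, $s$ is a scale and $\varphi_n\ge0$ is the derivative of the penalty. The leverage weights are equal in this symmetric design. Hence $h$ is a positive multiple of $R^{-1}x$, and $h^Tx>0$ for every positive definite working correlation $R$.

We allow $h$, $s$ and $\varphi_n$ to depend on the data, provided that, in probability,

$$h\to h_*,\quad s\to s_*,\quad \sqrt n\inf_{0<b\le M/\sqrt n}\varphi_n(b)\to\infty\ \text{ for every }M>0, \tag{4.2}$$

where $h_*^Tx>0$ and $s_*>0$. The last requirement is the sparsity condition (C.6) of [5].

**Theorem 3.** *In this design, let $q=\lfloor\eta nm\rfloor$ with $0<\eta\le1/8$, and put $b^*=\eta\sqrt{1-\rho^\ell}$. Each of the following holds with probability tending to one as $n\to\infty$.*

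*(a) If $|\beta|\le0.6\,b^*$, a suitable contamination makes $Z$ equal to a clean sample with coefficient zero.*

*(b) Under any contamination, the median of the values $x_j(Z_{ij}-Z_{i,j+\ell})/2$, over all $i$ and all $j$ in odd-numbered periods, is within $4b^*$ of $\beta$.*

*(c) If $|\beta|\le2\eta$, a suitable contamination makes zero the only root or zero crossing of (4.1). The same contamination works for every choice of $c,h,s,\varphi_n$ that satisfies (4.2) under it.*

Thresholding the median at $4b^*$ therefore separates $\beta=0$ from $|\beta|>8b^*$, and no rule improves on this order. The equation of [5] has a detection threshold of at least $2\eta$, even with the true correlation. The ratio tends to infinity as $\rho\to1$.

The reason is that the mean of (4.1) depends only on the one-dimensional marginal laws of the data, so the adversary need only imitate those. This does not contradict the theorem of [5], which concerns clean data.

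## 5. Conclusion

For normal errors satisfying (C.1) and (C.2), pairs of visits determine the cost of hiding a signal, up to a factor of order $\kappa\log m$. This bounds what any robust selection method can gain from the correlation. The gain can be arbitrarily large, and in the crossover design the equation of [5] does not obtain it.

Three questions remain open. We have shown that the logarithm is necessary for the class of covariances, but not for AR(1) errors in particular. We do not know whether the factor $p\lambda$ in Theorem 2 is needed. Finally, the estimators in the Corollary and Theorem 2 treat the covariance as known, and we have not studied the effect of estimating it.

## Appendix. Proofs

We begin with four elementary facts.

**(F1)** Condition (C.1) is equivalent to a representation

$$x^T\Omega x=\sum_{0\le j<k\le m}c_{jk}(x_j-x_k)^2,\qquad c_{jk}=c_{kj}\ge0, \tag{A.1}$$

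with $c_{jk}=-\Omega_{jk}$ for $j,k\ge1$ and $c_{0j}=\sum_k\Omega_{jk}$. In particular, $\Omega_{jj}=\sum_{k\ge0,\,k\ne j}c_{jk}$.

**(F2)** Condition (C.1) passes to conditional laws, whose precision matrices are principal submatrices of $\Omega$. It also passes to marginal laws. Indeed, integrating out coordinate $a$ replaces $\Omega_{jk}$ by $\Omega_{jk}-\Omega_{ja}\Omega_{ak}/\Omega_{aa}$, and it replaces the row sum $c_{0j}$ by $c_{0j}-\Omega_{ja}c_{0a}/\Omega_{aa}$. Both changes preserve the required signs.

**(F3)** Putting $x=\epsilon$ in (A.1) and taking expectations gives Foster's identity [6], $\sum_{j<k}c_{jk}d(j,k)^2=m$. Therefore $v^T\Omega v\le m\operatorname{Lip}(v)^2$.

**(F4)** If $v$ and $v'$ can be hidden at rates $r$ and $r'$, then $v+v'$ can be hidden at rates $r+r'$. To see this, translate the second coupling by $v$ and glue it to the first. Also, $-v$ has the same hiding rates as $v$, and a mixture of couplings averages their rates.

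**Verification of Remark 1.** Let $\zeta$ be centered normal with covariance $\sigma^2\rho^{|t_j-t_k|}$. Given $U$ and $j\notin U$, let $a\ge b$ be the correlations of $\zeta_j$ with the nearest members of $U$ on its two sides, with zero for a missing side. By the Markov property, the regression of $\zeta_j$ on $\zeta_U$ has only the two coefficients

$$\frac{a(1-b^2)}{1-a^2b^2},\qquad\frac{b(1-a^2)}{1-a^2b^2}.$$

Their sum is $(a+b)/(1+ab)\le1$, so $\zeta$ satisfies (C.1). Moreover,

$$\operatorname{Var}(\zeta_j\mid\zeta_U)=\sigma^2\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\ge\sigma^2\frac{1-a^2}{1+a^2}\ge\sigma^2(1-a). \tag{A.2}$$

Write $\epsilon_j=\nu\xi+\zeta_j+\tau\xi_j$ with independent components. If $\nu,\sigma,\tau>0$, the quadratic form in the joint density of $\nu\xi$, $(\nu\xi+\zeta_j)_j$ and $\epsilon$ is of type (A.1). Thus (F2) gives (C.1), and the remaining cases follow by continuity.

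Condition (C.2) is trivial for empty $U$. Otherwise, let $k\in U$ be nearest in time to $j$. Conditioning also on $\xi$ and $(\xi_l)_{l\in U}$ gives

$$\operatorname{Var}(\epsilon_j\mid\epsilon_U)\ge\tau^2+\sigma^2(1-a)=d(j,k)^2/2.\qquad\square$$

**Proof of Lemma.** The two laws have the same marginal on $S^c$, and we make these coordinates equal. Given them, the laws on $S$ have precision $\Omega_{SS}$ and differ by the shift $w_S$. After a translation, it suffices to take $S=[m]$ and to couple $Y^\pm\sim N(\pm w/2,\Sigma)$.

By symmetry, the vectors of absolute values of $Y^+$ and $Y^-$ have the same law. Give both the same value $y$. The conditional laws of their sign vectors $s^\pm$ are then proportional to

$$\exp\Big\{\sum_{1\le j<k}c_{jk}y_jy_ks_js_k\pm\tfrac12\sum_j(\Omega w)_jy_js_j\Big\}.$$

Run the random-scan Gibbs samplers for these two laws with common sites and common uniform variables. Since $c_{jk}\ge0$ and $\Omega w\ge0$, every update preserves the coordinatewise order $s^+\ge s^-$. The joint chain on ordered pairs can reach the all-plus pair from any state, so it has a unique stationary law. This law is a coupling with $Y^+\ge Y^-$. Hence

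$$P(Y_l^+\ne Y_l^-)=P(Y_l^+>0)-P(Y_l^->0)=2\Phi\Big(\frac{w_l}{2\sqrt{\Sigma_{ll}}}\Big)-1.$$

This shows that $w_l\ge0$ and that the probability is at most $w_l/\sqrt{2\pi\Sigma_{ll}}$. $\square$

**Proof of Theorem 1(a).** We interpolate $v$ one visit at a time, in random order. Random orders are used in a related way in correlation rounding [20] and in Gaussian elimination for Laplacians [13]. Put $\gamma=\operatorname{Lip}(v)$.

*Step 1: one increment.* For $U\subset[m]$, let $v^U$ minimize $x^T\Omega x$ subject to $x_U=v_U$. The minimum is $I(U)=v_U^T\Sigma_{UU}^{-1}v_U$, and $\Omega v^U$ vanishes outside $U$.

Let $j\notin U$ and $w=v^{U\cup\{j\}}-v^U$. Then $w$ vanishes on $U$, and $\Omega w$ vanishes outside $U\cup\{j\}$. It follows that $w_l=\theta\operatorname{Cov}(\epsilon_l,\epsilon_j\mid\epsilon_U)$ for some real $\theta$. Since $w^T\Omega v^U=0$,

$$I(U\cup\{j\})-I(U)=w^T\Omega w=\theta^2\operatorname{Var}(\epsilon_j\mid\epsilon_U).$$

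Apply the Lemma to $w$ or $-w$, with $S=U^c$. It hides $w$ at rates $Q(U,j,l)/\sqrt{2\pi}$, where

$$Q(U,j,l)=\{I(U\cup\{j\})-I(U)\}^{1/2}\operatorname{Corr}(\epsilon_j,\epsilon_l\mid\epsilon_U).$$

We set $Q=0$ if $j$ or $l$ belongs to $U$.

*Step 2: random order.* Let $\mu$ be a probability vector on $[m]$ with positive entries. Draw $J_1,J_2,\dots$ independently from $\mu$, and put $U_t=\{J_1,\dots,J_t\}$. Almost surely $U_t=[m]$ eventually. By (F4), each realization gives hiding rates

$$r_l=(2\pi)^{-1/2}\sum_{t\ge1}Q(U_{t-1},J_t,l)$$

for $v$. They depend only on the order in which the visits first appear, and

$$E\sum_l\mu_lr_l=(2\pi)^{-1/2}\sum_{t\ge1}E\,Q(U_{t-1},J_t,J_{t+1}). \tag{A.3}$$

By exchangeability, the $t$th expectation equals $E W_t/\{t(t+1)\}$, where

$$W_t=\sum_{\substack{a,b\le t+1\\ a\ne b}}Q\big(\{J_i:i\le t+1,\ i\ne a,b\},J_a,J_b\big).$$

*Step 3: a deterministic bound on $W_t$.* Put $V=U_{t+1}$. In this step, let $c_{jk}$ be the coefficients in (A.1) for the *marginal* law of $\epsilon_V$. For $j\in V$, define

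$$C_j=\sum_k c_{jk},\qquad \mathcal E_j=\sum_k c_{jk}(v_j-v_k)^2,$$

where $k\ne j$ runs over $V\cup\{0\}$. By (F3),

$$\sum_{j\in V}\mathcal E_j\le2I(V)\le2\gamma^2|V|. \tag{A.4}$$

For $U\subset V$, the number $I(U)$ is the minimum of this marginal quadratic form subject to $x_U=v_U$. The constraint fixes every term whose indices both lie in $U\cup\{0\}$. Thus

$$0\le I(V)-I(U)\le\sum_{j\in V\setminus U}\mathcal E_j. \tag{A.5}$$

Let $V_1$ and $V_2$ be the sets of visits that occur exactly once and exactly twice among $J_1,\dots,J_{t+1}$. A term of $W_t$ can be nonzero in only two cases.

- If $J_a=j$ and $J_b=l$ are distinct members of $V_1$, the conditioning set is $V\setminus\{j,l\}$. The partial correlation is $c_{jl}/\sqrt{C_jC_l}$. By (A.5), the increment of $I$ is at most $\mathcal E_j+\mathcal E_l$.
- If $J_a=J_b=j\in V_2$, the term is at most $\sqrt{\mathcal E_j}$. There are two such terms for each $j$.

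Using $\sqrt{\mathcal E_j+\mathcal E_l}\le\sqrt{\mathcal E_j}+\sqrt{\mathcal E_l}$, symmetry and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}
W_t&\le2\sum_{\substack{j,l\in V_1\\ j\ne l}}\Big(\frac{\mathcal E_jc_{jl}}{C_j}\Big)^{1/2}\Big(\frac{c_{jl}}{C_l}\Big)^{1/2}+2\sum_{j\in V_2}\sqrt{\mathcal E_j}\\
&\le2\Big(|V_1|\sum_{j\in V_1}\mathcal E_j\Big)^{1/2}+2\Big(|V_2|\sum_{j\in V_2}\mathcal E_j\Big)^{1/2}
\le2\Big(|V|\sum_{j\in V}\mathcal E_j\Big)^{1/2}.
\end{aligned}$$

By (A.4), $W_t\le2\sqrt2\,\gamma\min\{t+1,m\}$.

*Step 4: equalizing the rates.* The right side of (A.3) is now at most

$$\frac{2\gamma}{\sqrt\pi}\sum_{t\ge1}\frac{\min\{t+1,m\}}{t(t+1)}=\frac{2\gamma}{\sqrt\pi}\Big(1+\sum_{t=1}^{m-1}\frac1t\Big)\le L_m\gamma.$$

So one of the $m!$ orders has $\sum_l\mu_lr_l\le L_m\gamma$. By continuity, this holds for every probability vector $\mu$. Von Neumann's minimax theorem gives a mixture of orders whose average rate is at most $L_m\gamma$ at every visit. The result follows from (F4). $\square$

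**Proof of Theorem 1(b).** A cover is a truncated version of a Hajłasz gradient, and we use the Lipschitz truncation argument associated with such gradients [8].

We first prove a local statement. Suppose that $w$ vanishes on a set $U$ containing $0$ and that $\operatorname{Lip}(w)\le\gamma$. Take distinct $j,k\notin U$, labelled so that $d(j,U)\ge d(k,U)$. By (C.2),

$$|w_j-w_k|\le\gamma\min\{d(j,k),2d(j,U)\}\le2\gamma\kappa\operatorname{sd}(\epsilon_j\mid\epsilon_{U\cup\{k\}})\le2\gamma\kappa\operatorname{sd}(\epsilon_j-\epsilon_k\mid\epsilon_U).$$

Similarly, $|w_j|\le\gamma\kappa\operatorname{sd}(\epsilon_j\mid\epsilon_U)$. Applying (a) conditionally on the coordinates in $U$, we can hide $w$ at rate zero on $U$ and at rate $2\kappa L_m\gamma$ elsewhere.

Now put $U_s=\{0\le j\le m:g_j<2^{-s}\}$ for $s\ge1$. On $U_s$, the cover inequality gives $|v_j-v_k|\le2^{1-s}d(j,k)$. Therefore the McShane extension

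$$v_j^{(s)}=\min_{k\in U_s}\{v_k+2^{1-s}d(j,k)\}$$

agrees with $v$ on $U_s$ and has $\operatorname{Lip}(v^{(s)})\le2^{1-s}$. Choose $s_0$ so large that $U_{s_0}=\{j:g_j=0\}$. The vector $v$ vanishes on this set, so we may take $v^{(s_0)}=0$ instead. Then

$$v=(v-v^{(1)})+\sum_{s=1}^{s_0-1}(v^{(s)}-v^{(s+1)}).$$

The first term is supported on $\{l:g_l\ge1/2\}$. A deterministic shift hides it at rates $2g_l$.

The $s$th summand vanishes on $U_{s+1}$ and has Lipschitz constant at most $3\cdot2^{-s}$. By the local statement, it can be hidden at rates $6\kappa L_m2^{-s}1(2^{-s}\le2g_l)$. Summing gives rates at most $(2+24\kappa L_m)g_l\le25\kappa L_mg_l$. $\square$

**Proof of Theorem 1(c).** *Step 1: the example.* A block of level $k\in\{0,\dots,T\}$ is a dyadic subinterval of $[m]$ with $2^k$ elements. Write $k(I)$ for the level of $I$. For $M\ge4$ and independent standard normal variables $\xi_I$, put

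$$\epsilon_j=\sum_{I\ni j}M^{k(I)}\xi_I,\qquad v_j=\gamma\sum_{I\ni j}M^{k(I)}1(I\text{ is the left half of a block}).$$

The joint density of the partial sums $\sum_{I\supseteq J}M^{k(I)}\xi_I$ has a quadratic form of type (A.1), so (C.1) holds by (F2).

For (C.2), let $U$ be nonempty and let $J$ be the largest block that contains $j$ and misses $U$. Its sibling contains some $l\in U$, and

$$\operatorname{Var}(\epsilon_j\mid\epsilon_U)\ge\sum_{i=0}^{k(J)}M^{2i}=d(j,l)^2/2.$$

If the smallest block containing distinct visits $j,l$ has level $k$, then $|v_j-v_l|\le\frac43\gamma M^{k-1}$ and $d(j,l)\ge\sqrt2M^{k-1}$. Also $|v_j|\le\gamma M^T\le\gamma d(0,j)$. Hence $\operatorname{Lip}(v)\le\gamma$.

For a block $I$ of positive level, let $s_I(y)$ be the sign of $y_j-y_l$, where $j$ and $l$ are the first elements of its left and right halves. Call $y$ *ordered* if, in every such block, this sign is the same for all choices of $j$ in the left half and $l$ in the right half.

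Let $M\to\infty$, with $m$ and $\gamma$ fixed. Both $Y\sim N(0,\Sigma)$ and $Y'\sim N(v,\Sigma)$ are ordered with probability tending to one. Their sign arrays converge in law to independent signs with means $0$ and $\theta$, respectively, where

$$\theta=2\Phi(\gamma/\sqrt2)-1\in[\gamma/2,\gamma].$$

*Step 2: a test function.* Put $b_i=2^i\theta+5\cdot2^{3i/4}$, and fix a level $k\ge1$. Set $F_I=s_I$ at level $k$. For a block $J$ of level $k+i$, $i\ge1$, with halves $J'$ and $J''$, set

$$G_J=F_{J'}+F_{J''},\qquad F_J=\psi_{b_i}(G_J).$$

Let $f_k=F_{[m]}$ and $f=\sum_{k=1}^T2^kf_k$. These functions do not depend on $M$.

Let $E_u$ denote expectation for independent signs with mean $u\in[0,\theta]$. For any function $G$ of the signs,

$$\frac d{du}E_uG=\frac12\sum_IE_u\big(G|_{s_I=1}-G|_{s_I=-1}\big). \tag{A.6}$$

Each $G_J$ is an odd nondecreasing function of $2^i$ signs, and flipping one sign changes it by at most 2. So (A.6) gives $0\le E_uG_J\le2^i\theta$. Since $\psi_{b_i}$ is a contraction, induction gives $\operatorname{Var}_uG_J\le2^i$. By Chebyshev's inequality,

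$$P_u(|G_J|>b_i-2)\le2^{-i/2}/9.$$

These bounds sum over $i\ge1$ to less than $1/2$. Thus, for each $I$ of level $k$, with probability at least $1/2$ no ancestor of $I$ is truncated for either value of $s_I$. On that event, flipping $s_I$ changes $f_k$ by exactly 2. By (A.6) and monotonicity,

$$E_\theta f-E_0f\ge\sum_{k=1}^T2^k\cdot\frac\theta2\,2^{T-k}\ge\frac{\gamma mT}4. \tag{A.7}$$

*Step 3: the cost of changing $f$.* Arbitrary changes to the signs of a block $J$ of level $l$ and of its sub-blocks alter $f$ by at most

$$\sum_{k=1}^l2^{k+1}b_{l-k}\le2|J|\Big(\theta T+\frac5{1-2^{-1/4}}\Big)\le65|J|.$$

If $y$ and $y'$ are ordered and $s_J(y)\ne s_J(y')$, they differ at every point of at least one half of $J$. The maximal blocks with different signs are disjoint. Consequently

$$|f(s(y))-f(s(y'))|\le130\,\#\{j:y_j\ne y_j'\}.$$

Since $f$ is bounded, (A.7) implies $130\sum_lr_l\ge\gamma mT/4-o(1)$ as $M\to\infty$, uniformly over couplings. A sufficiently large $M$ gives the result. $\square$

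**Proof of Corollary.** For each pair $e$, at most $2\eta n$ of the values $D_eZ_i$ are contaminated. Their median lies between the corresponding clean empirical quantiles. So it differs from $D_eX_1\beta$ by at most $\Phi^{-1}(1/2+2\eta)+o_p(1)$, uniformly over $\beta$ and the contamination. By convexity,

$$\Phi^{-1}(1/2+2\eta)\le8\eta\,\Phi^{-1}(3/4)\le5.4\eta. \tag{A.8}$$

The triangle inequality gives $\operatorname{Lip}\{X_1(\hat\beta-\beta)\}\le10.8\eta+o_p(1)$, which proves the upper bound.

For the lower bound, choose $\delta$ with $\operatorname{Lip}(X_1\delta)\le\eta/(2L_m)$ and $\|\delta\|=\eta\Gamma/(2L_m)$. Apply Theorem 1(a) independently to the subjects. A sample with coefficient $\delta$ or $-\delta$ becomes a clean sample with coefficient zero, at rate $\eta/2$ per visit. By the law of large numbers, the budget is respected with probability tending to one. No estimate is at distance less than $\|\delta\|$ from both $\delta$ and $-\delta$. $\square$

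**Proof of Theorem 2.** *Lower bounds.* Choose $\delta$ with $\delta_1>b$ and a decomposition $X\delta=u+w$ as in the definition of $\omega_-$. By Theorem 1(b), the mean of the whole sample can be shifted by $w$ or $-w$ with at most $25\kappa L_mH(w)\le\alpha q$ expected replacements.

Under $\beta=0$, shift the mean to $w$. Under $\beta=2\delta$, shift it from $2u+2w$ to $2u+w$. If more than $q$ replacements would be needed, leave the sample unchanged. By Markov's inequality, this has probability at most $\alpha$.

The two target laws are normal, at Mahalanobis distance at most $2z$. By the Neyman–Pearson lemma, the error probabilities of any test between them sum to at least $2\Phi(-z)$. For the contaminated samples, one of the two error probabilities is therefore at least $\Phi(-z)-\alpha$. This proves the first assertion of (c). Applying it to the test $1(\hat\beta_1>\delta_1)$ proves (a).

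*Existence of $S$.* For $M>0$, the set $\Delta_M=\{\delta\in\Delta:\|\delta\|_2\le M\}$ is compact and contains a neighborhood of zero. Choose $p$ of its members whose determinant has maximal absolute value. By Cramer's rule, every member of $\Delta_M$ is a linear combination of them with coefficients in $[-1,1]$.

The union of their exceptional sets has at most $4pq$ elements. Off this union, $X\delta$ is $2p\lambda$-regular for all $\delta\in\Delta_M$. There are finitely many possible unions, so one of them works for arbitrarily large $M$, and hence for all of $\Delta$.

*The value of (3.1).* Define the seminorm $\|w\|_S=\max\{A(w):\deg(a)\le1\}$. By linear programming duality, it is the least total mass of a nonnegative $g$, zero at the dummy visits, such that $g_j+g_k\ge|D_ew|$ for all $e=(j,k)\in\mathcal P$. Setting $g=1$ on $S$ gives $H(w)\le|S|+\|w\|_S$. Also,

$$|S|+B\le\{4p+2(2p+1)\lambda+1\}q\le11p\lambda q.$$

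Hence $|\delta_1|\le\omega_+$ whenever $X\delta$ belongs to

$$\mathcal K=\Big\{u+w:\ \sum_iu_i^T\Sigma_i^{-1}u_i\le z^2,\ \|w\|_S\le B\Big\},$$

which is a symmetric convex neighborhood of zero. By the Hahn–Banach theorem, $X\delta\mapsto\delta_1$ extends to a linear functional $A_*$ on $\mathbb R^N$ that is at most $\omega_+$ on $\mathcal K$. With $t=\sup\{A_*(w):\|w\|_S\le1\}$, this says that

$$z\operatorname{sd}\{A_*(\epsilon)\}+Bt\le\omega_+.$$

The functionals with $\deg(a)\le t$ form a compact convex set with support function $t\|\cdot\|_S$. By separation, this set contains $A_*$. Thus (3.1) is feasible and has value at most $\omega_+$. Its minimum is attained because $\deg$ is a norm.

*The error of (3.2).* There are at most $Nm$ pairs, and each $D_e\epsilon$ is standard normal. For $\xi\sim N(0,1)$ and $s\ge0$, we have $E(|\xi|-s)_+\le e^{-s^2/2}$. By Markov's inequality, the event

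$$\mathcal G=\Big\{\sum_e(|D_e\epsilon|-\lambda+1)_+\le q\Big\}$$

has probability at least $1-\alpha$.

On $\mathcal G$, at most $q$ pairs have $|D_e\epsilon|>\lambda$. Remove one observation from each of them, and remove all the outliers. This shows that $Z-X\beta$ is $\lambda$-regular off at most $2q$ observations. So Step 1 of Section 3 is feasible, and $\delta=\beta-\tilde\beta$ belongs to $\Delta$.

For $e\in\mathcal P$, put $R_e=D_e(Y-X\tilde\beta)=D_e\epsilon+D_eX\delta$. The constraint in (3.1) gives

$$\tilde\beta_1+\sum_ea_eR_e=\beta_1+A(\epsilon).$$

Since $|D_eX\delta|\le2p\lambda$, we have $|\psi_c(R_e)-R_e|\le(|D_e\epsilon|-\lambda)_+$. Inserting $\psi_c$ therefore changes the left side by at most $q\deg(a)$. The pairs containing an outlier have total absolute weight at most $q\deg(a)$. So replacing $Y$ by $Z$ changes it by at most a further $2cq\deg(a)$. On $\mathcal G$, we conclude that

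$$|\hat\beta_1-\beta_1-A(\epsilon)|\le B\deg(a).$$

The weights are nonrandom, so $A(\epsilon)$ is centered normal. Since $z\operatorname{sd}\{A(\epsilon)\}+B\deg(a)\le\omega_+$, this proves (b) and the second assertion of (c). $\square$

**Proof of Theorem 3.** In (a) and (c), the subjects are modified independently, and the sample is left unchanged if the budget would be exceeded. The expected fraction of changes will be less than $\eta$, so this exception has probability tending to zero.

(a) Write $\beta x=\sum_I\pm\beta1_I$, where $I$ runs over the periods. By (C.1), $(\Omega1_I)_j\ge0$ for $j\in I$, so the Lemma applies with $S=I$. If $l$ is the $i$th visit of $I$ and $k=\min\{i,\ell+1-i\}$, then (A.2) and concavity give

$$\operatorname{Var}(\epsilon_l\mid\epsilon_{I^c})\ge1-\rho^k\ge(k/\ell)(1-\rho^\ell).$$

Since $2\sum_{k\le\lceil\ell/2\rceil}\sqrt{\ell/k}\le4\ell$, the average hiding rate is at most

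$$\frac{4|\beta|}{\sqrt{2\pi(1-\rho^\ell)}}\le0.96\eta.$$

(b) The $nm/2$ clean differences have law $N\{\beta,(1-\rho^\ell)/2\}$. Their empirical distribution converges uniformly to this law because the subjects are independent. The pairs are disjoint, so a fraction at most $2\eta$ of them is contaminated. By (A.8), the error of the median is at most $5.4\,b^*/\sqrt2+o_p(1)$, and $5.4/\sqrt2<4$.

(c) Modify each response separately, using a maximal coupling of $N(x_j\beta,1)$ with $N(0,1)$. Each response changes with probability at most $|\beta|/\sqrt{2\pi}\le0.8\eta$. For each $j$, the modified values $Z_{1j},\dots,Z_{nj}$ are independent and standard normal.

Let $G_s(b)=E\psi_c\{(\xi+b)/s\}$ with $\xi\sim N(0,1)$. The function $\psi_c$ has total variation $2c$, and each of the $m$ empirical distribution functions is within $O_p(n^{-1/2})$ of $\Phi$. Integration by parts gives

$$U_n(b)=-n\,h^Tx\,G_s(b)-n\varphi_n(|b|)\operatorname{sgn}(b)+O_p(\sqrt n),$$

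uniformly in $b$ and $s>0$.

The function $G_s$ is odd and increasing. Its derivative $s^{-1}P(|\xi+b|<cs)$ is bounded away from zero for $|b|\le1$ and $s$ near $s_*$. On $|b|>M/\sqrt n$, the first term therefore dominates the remainder, with limiting probability arbitrarily close to one when $M$ is large. On $0<|b|\le M/\sqrt n$, the penalty dominates the remainder by (4.2). Thus, with probability tending to one, $bU_n(b)<0$ for every $b\ne0$. $\square$
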